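# Only the Marginal Group Matters: Sharper PAC-Bayesian Oracle Inequalities for Treatment Allocation at Every Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper strengthens the oracle-type inequalities of Pellatt (2022) for treatment allocation with uncertain, heterogeneous costs. We apply the Gibbs rule to recursive majority votes and randomize over their depth. At every cost penalty and every strictly feasible budget, regret against rules of no greater cost is of order $\sqrt{dm/n}+d/n$. Here $d$ is the complexity of the benchmark, and $m\le 1$ is the mass of the largest group that can be admitted or excluded as a whole at little loss. No margin condition, uniqueness or correct specification is assumed. When costs are bounded away from zero, the rate is $(d/n)^{2/3}$ at almost every penalty, at every budget where an enlarged welfare frontier is curved, and at most budgets if only the benchmark's frontier is curved. The budget is met with high probability, using a safety margin that does not depend on $d$. The dependence on $m$ is minimax sharp, and no Gibbs or majority vote rule over the original class attains the inequality.

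## 1 Introduction

This paper improves the regret guarantees for treatment rules that are estimated under a budget. Pellatt (2022) weights a family of rules by their empirical welfare minus $u$ times their empirical cost. For linear rules with $q$ features, his Theorem 4.3(b) compares the resulting Gibbs rule with the best rule that costs no more. The remainder has order

$$
\frac{M_y+uM_c}{\kappa}\cdot\frac{\sqrt q\,\log n+u(\sqrt q+\sqrt{\log n})}{\sqrt n},\tag{1}
$$

where $M_y$ and $M_c$ bound outcomes and costs and $\kappa$ measures overlap. His Theorem 4.3(a) treats a fixed budget. It contains two uncontrolled Lagrange multipliers and does not ensure that the budget is met.

The usual route to rates faster than $n^{-1/2}$ requires that all nearly optimal rules treat nearly the same people. We show that, after the class is suitably enlarged, it is enough that they spend nearly the same amount.

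To see why, suppose two good rules disagree on a large group. Form one new rule that treats this whole group and another that treats none of it. The new pair has the same total penalized welfare as the old pair. So either one new rule is clearly better than the old ones, or both are nearly optimal and their costs are far apart. In the first case we gain on the benchmark. In the second, the welfare frontier has a long flat piece. The same difficulty recurs among the new rules, so we repeat the operation and mix the resulting classes with geometric weights.

There are three contributions. First, we prove an oracle-type inequality at every penalty and budget, in which the variance term is multiplied by the mass of a marginal group. Second, we derive explicit rates. The worst case already improves on (1), and the exponent rises from $1/2$ to $2/3$ without any condition on the specification of the class. Third, we show that the inequality is sharp and that the enlargement is necessary.

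Section 2 reviews related work. Section 3 describes the setting and the proposed rules, Section 4 states the results, and Section 5 concludes. Proofs are in the Appendix.

## 2 Related Literature

The regret approach to treatment choice goes back to Manski (2004), and Bhattacharya and Dupas (2012) study it with a budget. Kitagawa and Tetenov (2018) prove that $\sqrt{v/n}$ is the minimax rate for a class of VC dimension $v$. Their faster rates require a margin condition and a first-best rule inside the class. Athey and Wager (2021) treat observational data, and Kitagawa, Lopez and Rowley (2022) give PAC-Bayesian bounds without a budget. Sun (2021) shows that non-randomized rules cannot be uniformly feasible and efficient when costs are estimated. Root-$n$ rates are also the general case in Neyman–Pearson classification (Rigollet and Tong, 2011; Kalan and Kpotufe, 2024).

For a fixed distribution, Luedtke and Chambaz (2020) obtain regret $o_P(n^{-1/2})$. Hanneke and Moran (2026) show in classification that this cannot in general be improved. The optimal bounds of Mathiasen, Qian and Zhivotovskiy (2026) and of Hanneke, Wang and Xu (2026) are fast when the best error is small or when Tsybakov's condition holds, respectively.

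Three papers are closest in spirit. Bousquet and Zhivotovskiy (2019) obtain fast rates under misspecification by treating the disagreement region of two good classifiers separately. They need an option to abstain, or bounded noise together with further conditions. Casacuberta and Hardt (2026) allocate among finitely many strata of equal cost. They show that few samples suffice when effects do not cluster at the cutoff, and that moving the budget can help. Okoroafor (2026) obtains the exponent $2/3$ for proper losses. Such losses average over thresholds, so those bounds do not give a fast rate at a specified threshold or budget.

Several of our tools are borrowed. Bounds that scale with the disagreement between rules, and their fixed-point analysis, follow Massart and Nédélec (2006), Koltchinskii (2006) and Catoni (2007). Replacing two sets by their union and intersection is the basic device of Topkis (1978). Recursive majorities of three appear in Schapire (1990), and enlarging a class to obtain fast rates appears in Audibert (2007). To our knowledge, the geometric mixture of Section 3.2 and the resulting reduction of disagreement to a spread in cost are new.

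## 3 Setup and Assumptions

### 3.1 Statistical Setting and Policy Maker's Problem

Each unit has covariates $X$, a treatment $D\in\{0,1\}$, potential outcomes $Y_0,Y_1$ and potential costs $C_0,C_1$. We observe $Z=(Y_D,C_D,D,X)$. The sampling conditions are those of Pellatt (2022).

**Assumption 3.1.**
(i) The observations $Z_i=(Y_i,C_i,D_i,X_i)$, $i=1,\dots,n$, are i.i.d.
(ii) $(Y_0,Y_1,C_0,C_1)\perp D\mid X$.
(iii) $|Y_0|,|Y_1|\le M_y/2$ and $|C_0|,|C_1|\le M_c/2$.
(iv) The propensity $e(x)=P(D=1\mid X=x)$ is known and lies in $[\kappa,1-\kappa]$, where $0<\kappa<1/2$.

Let $\delta_y(x)=E[Y_1-Y_0\mid X=x]$ and $\delta_c(x)=E[C_1-C_0\mid X=x]$. Either may be negative. A rule is a measurable map $f$ from covariates to $[0,1]$. Its welfare and cost are $W(f)=E[\delta_yf]$ and $K(f)=E[\delta_cf]$. For a penalty $u\ge0$, put

$$
L_u=W-uK,\qquad M_u=M_y+uM_c .
$$

Write $E_n$ for the sample mean, and define the scores

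$$
(\xi_y,\xi_c)=\Big(\frac{D}{e(X)}-\frac{1-D}{1-e(X)}\Big)\Big(\frac{Y}{M_y},\frac{C}{M_c}\Big).
$$

Then $W_n(f)=M_yE_n[\xi_yf]$, $K_n(f)=M_cE_n[\xi_cf]$ and $L_{n,u}=W_n-uK_n$ are unbiased. Each score satisfies

$$
|\xi|\le \frac1{2\kappa},\qquad E[\xi^2\mid X]\le\frac1{4e(X)(1-e(X))}\le\frac1{2\kappa}.\tag{2}
$$

### 3.2 Empirical Approach and PAC-Bayesian Setting

Let $\mathcal F_\Theta=\{f_\theta:\theta\in\Theta\}$ be a family of $\{0,1\}$-valued rules. The Gibbs rule of a probability measure $\rho$ is $f_\rho=\int f_\theta\,d\rho(\theta)$. Its majority vote rule is $1\{f_\rho>1/2\}$.

**Assumption 3.2.** $\Theta$ is standard Borel and $(\theta,x)\mapsto f_\theta(x)$ is measurable. The benchmark $\mathcal G$ and its complexity $d$ take one of two forms.

- **(KL)** For a prior $\pi$ and a number $d\ge0$, both chosen without the sample, $\mathcal G=\{f_\rho:D_{\rm KL}(\rho,\pi)\le d\}$.
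- **(VC)** $\mathcal F_\Theta$ has VC dimension at most $v$, where $v\ge1$. Then $\mathcal G$ consists of all Gibbs rules and $d=v\log(2n+1)$.

The regret at penalty $u$ and the benchmark frontier are

$$
\operatorname{Reg}_u(f)=\sup_{g\in\mathcal G}L_u(g)-L_u(f),\qquad F(b)=\sup\{W(g):g\in\mathcal G,\ K(g)\le b\}.
$$

Since $F(K(f))-W(f)\le \operatorname{Reg}_u(f)$, a bound on $\operatorname{Reg}_u$ implies an inequality of Pellatt's form. Throughout, $\epsilon\in(0,1)$ and

$$
\alpha=\frac{12\,\{d+2+\log(1/\epsilon)\}}{\kappa n}.
$$

Let $\operatorname{maj}(a,b,c)=ab+c(a+b-2ab)$. On $\{0,1\}^3$ this is the majority of the three arguments.

**Definition 3.1.** Let $\Theta_0$ consist of two copies of $\Theta$ and two extra points. These four pieces carry the rules $f_\theta$, $1-f_\theta$, $0$ and $1$. Recursively, let $\Theta_{j+1}=\Theta_j^3$, where a triple carries the majority of its three rules.

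In case (VC), every probability measure on $\Theta_j$ is *allowed*. In case (KL), let $\pi_0$ give mass $1/4$ to each piece of $\Theta_0$, distributed as $\pi$ on the copies. Put $\pi_{j+1}=\pi_j^{\otimes3}$ and allow $\rho$ if

$$
D_{\rm KL}(\rho,\pi_j)\le3^jd_0,\qquad d_0=d+\log4 .
$$

Let $\mathcal G_j$ be the set of Gibbs rules of allowed measures on $\Theta_j$. The *majority hull* is

$$
\mathcal M=\Big\{\sum_{j\ge0}p_jf_j:\ f_j\in\mathcal G_j\Big\},\qquad p_j=\tfrac34\,4^{-j}.
$$

Because $\sum_jp_j3^j=3$, a rule in $\mathcal M$ consults three base rules on average.

**Definition 3.2.** For $u\ge0$, let $\hat f_u\in\mathcal M$ be a measurable choice satisfying

$$
L_{n,u}(\hat f_u)\ge\sup_{\mathcal M}L_{n,u}-M_u/n .
$$

For a fixed budget $B$, take a second independent sample of size $n$, with cost estimate $K_n'$. Choose $U>0$ and set

$$
u_k=\frac{kU}{n}\quad(0\le k\le n),\qquad z=M_c\sqrt{\frac{2\log(2(n+1)/\epsilon)}{\kappa n}} .
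$$

Let $\hat k$ be the first $k$ with $K_n'(\hat f_{u_k})\le B-z$. If $\hat k=0$, set $\hat f^B=\hat f_0$. If $\hat k\ge1$, let $\hat f^B$ be the mixture of $\hat f_{u_{\hat k-1}}$ and $\hat f_{u_{\hat k}}$ with $K_n'(\hat f^B)=B-z$. If no such $k$ exists, set $\hat f^B=\hat f_U$.

The maximization separates across depths $j$, and depths with $4^{-j}\le\kappa/n$ can be filled in arbitrarily. In case (KL), each depth is solved by Pellatt's Gibbs posterior $d\rho\propto e^{\lambda L_{n,u}}d\pi_j$. The parameter $\lambda$ is raised until the divergence constraint binds or the tolerance is met.

If $K$ is known, as for a quantity constraint with a known covariate distribution, we use $K$ in place of $K_n'$ and take $z=0$. All results below remain valid.

### 3.3 Initial Properties of the Majority Hull

Each $f\in\mathcal M$ is understood to come with a representation $(f_j)$. The disagreement of $f$ and $f'$ is the function

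$$
\Gamma_{f,f'}=\sum_jp_j\,(f_j+f_j'-2f_jf_j')\in[0,1].
$$

**Lemma 3.1.** We have $\mathcal G\subseteq\mathcal G_0\subseteq\mathcal G_1\subseteq\cdots$ and $\mathcal G_0\subseteq\mathcal M$. For any $f,f'\in\mathcal M$ and $g,h\in\mathcal G_0$, there are $f^+,f^-\in\mathcal M$ with

$$
f^++f^-=\tfrac32\,g+\tfrac14(f+f'),\qquad f^+-f^-=\tfrac14(1-2h)\,\Gamma_{f,f'}.\tag{3}
$$

For real $u$, define

$$
V(u)=\sup_{\mathcal M}L_u,\qquad \Delta_u(f)=V(u)-L_u(f).
$$

Call $f\in\mathcal M$ *$y$-optimal* at $u$ if $\Delta_u(f)\le y$.

**Definition 3.3.** For $y>0$, the *marginal mass* is

$$
m_u(y)=\inf_{h\in\mathcal G_0}\ \sup\big\{E\varphi(X):\ 0\le\varphi\le1,\ (1-2h)\varphi=f-f'\text{ for some $y$-optimal }f,f'\big\}.
$$

The *cost spread* $\ell_u(y)$ is the supremum of $K(f)-K(f')$ over $y$-optimal pairs.

With $h=0$, the two rules are nested. Then $\varphi$ describes a group that can be admitted or excluded as a whole at a loss of at most $y$. Other choices of $h$ reverse the ordering where treatment saves money. Let

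$$
\Lambda=\inf_{h\in\mathcal G_0}K(h)-E\min\{\delta_c(X),0\}
$$

be the savings that no base rule captures. We have $\Lambda=0$ if $\delta_c\ge0$, or if $1\{\delta_c<0\}\in\mathcal G$.

**Lemma 3.2.** We always have $m_u\le1$. For all $\gamma,t,y>0$,

$$
m_u(y)\le P(|\delta_c(X)|<\gamma)+\frac{\ell_u(y)+2\Lambda}{\gamma},\qquad \ell_u(y)\le\frac{\omega_u(t)+2y}{t},
$$

where $\omega_u(t)=V(u+t)+V(u-t)-2V(u)$.

## 4 PAC-Bayesian Analysis

Assumptions 3.1 and 3.2 are in force throughout. Section 4.1 gives the general inequalities, Section 4.2 derives rates, and Section 4.3 gives lower bounds.

### 4.1 Regret Bounds and Oracle-Type Inequalities

We begin with a generalization bound and a regret bound that can be evaluated from the sample. For the latter, let $\hat V_u(t)=\sup_{f\in\mathcal M}\{L_{n,u}(f)+tE_nf\}$ be the empirical value when each treatment receives a subsidy $t$. Put

$$
\hat\omega_u(t)=\hat V_u(t)+\hat V_u(-t)-2\hat V_u(0)\in[0,t].
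$$

**Theorem 4.1.** For each $s\in(0,1/2]$ there is an event $\mathcal E_s$, of probability at least $1-\epsilon$, on which the following hold for all $u\ge0$.

(a) For all $f,f'\in\mathcal M$,

$$
|(L_{n,u}-L_u)(f-f')|\le M_u\Big(\frac\alpha s+s\,E\Gamma_{f,f'}\Big),\qquad E\Gamma_{f,f'}\le2E_n\Gamma_{f,f'}+4\alpha .
$$

(b) If $s\le1/16$ and $t=16sM_u$, then

$$
\operatorname{Reg}_u(\hat f_u)\le\frac{18M_u^2\alpha}{t}+\frac{\hat\omega_u(t)}2 .
$$

To state the main result, call $r$ *critical* for a function $m$ and a scale $M$ if

$$
r\ge M\alpha\qquad\text{and}\qquad M^2\alpha\,m(y)\le ry\quad\text{for all }y\ge r .
$$

If $m\le1$ and $\alpha\le1$, then $M\sqrt\alpha$ is critical. If $m(y)\le \bar m+Ay^\nu$ with $0\le\nu\le1$, substitution shows that

$$
r=M\alpha+M\sqrt{\alpha\bar m}+(AM^2\alpha)^{1/(2-\nu)}\tag{4}
$$

is critical. For a budget $B$, only penalties that nearly support the frontier near $B$ matter. Accordingly, with $\sup\emptyset=0$, put

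$$
m^B(y)=\sup\big\{m_u(y):\ 0\le u\le U,\ \ F(b)-ub\ge V(u)-y\text{ for some }b\in[B-2z,B]\big\}.
$$

**Theorem 4.2.**

(a) *Fixed budget.* Suppose some rule in $\mathcal G$ costs at most $B-\sigma$, where $120M_c\sqrt\alpha+4z\le\sigma\le M_c$. Take $U=2M_y/\sigma$, and let $r$ be critical for $(m^B,M_U)$. With probability at least $1-3\epsilon$, there is $\hat b\in[B-2z,B]$ such that

$$
K(\hat f^B)\le\hat b\le B,\qquad W(\hat f^B)\ \ge\ F(\hat b)-40r\ \ge\ F(B)-40r-Uz .
$$

(b) *Fixed penalty.* Let $u\ge0$, and let $r$ be critical for $(m_u,M_u)$. With probability at least $1-\epsilon$,

$$
L_u(g)-L_u(\hat f_u)\le40r-\tfrac12\Delta_u(g)\qquad\text{for all }g\in\mathcal G .
$$

In particular, $\operatorname{Reg}_u(\hat f_u)\le40r$. The event depends on $(u,r)$ only through $r/M_u$.

Neither rule uses $r$ or the marginal mass. Taking $r=M_u\sqrt\alpha$ in (b) gives, with probability at least $1-\epsilon$,

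$$
\operatorname{Reg}_u(\hat f_u)\le40M_u\sqrt\alpha\qquad\text{for all }u\ge0\text{ at once}.\tag{5}
$$

(This is trivial if $\alpha>1$.) For a comparator with divergence $d$, the right side of (5) is at most a universal constant times the remainder in Pellatt's Theorem 4.2(b), whatever $\lambda$ is used there. Our tuning parameter $d$ takes the place of his $\lambda$.

Part (a) replaces his two multipliers by the constant $U$ and guarantees the budget. It is not comparable with his part (a) term by term, since the multipliers there do not scale the complexity term.

### 4.2 Linear Rules and Other VC Classes

Linear rules with $q$ features fall under (VC) with $v=q$. No condition on the distribution of the features is needed. Let

$$
\bar F(b)=\sup\{W(f):f\in\mathcal M,\ K(f)\le b\}
$$

be the frontier of the hull. Say that a frontier is *$c$-curved* on an interval if it is finite there and remains concave after $cb^2$ is added, where $c>0$. This expresses diminishing returns to spending.

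**Theorem 4.3.** Assume (VC). In (b) and (c), suppose also that $\Lambda=0$ and $|\delta_c(X)|\ge\gamma>0$ almost surely.

(a) *Worst case.* For a universal constant $C$,

$$
E\sup_{u\ge0}\frac{\operatorname{Reg}_u(\hat f_u)}{M_u}\le C\sqrt{\frac v{\kappa n}} .
$$

(b) *Budgets.* In the setting of Theorem 4.2(a), let $\eta>0$.

- (i) If $\bar F$ is $c$-curved on $[B-2\eta,B+\eta]$ and $2z\le\eta$, one may take $r=C\alpha^{2/3}$.
- (ii) If $F$ is $c$-curved on an interval $I$ and $\eta\le1$, one may take $r=C(\alpha/\eta)^{2/3}$ for every $B$ with $[B-2z,B]\subseteq I$, outside a nonrandom set of Lebesgue measure at most $\eta$.

Here $C$ depends only on $M_y,M_c,\sigma,\gamma,c$, and in (i) also on $\eta$.

(c) *Penalties.* For each $\eta>0$ there is a set of penalties of Lebesgue measure at most $\eta$, depending on neither $n$ nor the sample, such that for each $u$ outside it, with probability at least $1-\epsilon$,

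$$
\operatorname{Reg}_u(\hat f_u)\le40\Big\{M_u\alpha+(7M_u^2\alpha)^{2/3}\Big(\frac{M_c}{\eta\gamma^2}\Big)^{1/3}\Big\}.
$$

(d) *Margin condition without correct specification.* Fix the distribution and any $u\ge0$. Let $\bar\delta_u$ be the conditional mean of $\delta_y-u\delta_c$ given the $\sigma$-field generated by $\mathcal F_\Theta$. If $P(|\bar\delta_u|\le t)=O(t^\beta)$ for some $\beta>0$, then

$$
[\operatorname{Reg}_u(\hat f_u)]_+=O_P\big((\log n/n)^{(1+\beta)/(2+\beta)}\big).
$$

Part (a) removes the logarithms and the extra factor $u$ from (1), and replaces $\kappa^{-1}$ by $\kappa^{-1/2}$. So the enlargement preserves the worst-case rate of empirical welfare maximization.

Parts (b) to (d) change the exponent. The cost condition in (b) and (c) holds automatically for quantity constraints. In that case the regret is $O_P((\log n/n)^{2/3})$ at almost every penalty, for every distribution.

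Costs may also cross zero. If $\Lambda=0$ and $\delta_c(X)$ has a bounded density, the proof of (c) gives the rate $(\log n/n)^{4/7}$ at almost every penalty.

At a fixed budget with unknown costs, the fast rate applies to the comparison with rules of no greater cost. The comparison with $F(B)$ carries the extra term $Uz$, which has order $\sqrt{\log n/n}$ but does not involve $v$. With known costs that term vanishes.

### 4.3 Lower Bounds and the Majority Vote Treatment Rule

**Theorem 4.4.** Let $a=q/(\kappa n)\le\bar m\le1$. Take $f_\theta(x)=1\{x^\top\theta>0\}$ on $\mathbb R^q$, and use (KL) with a centered isotropic normal prior and $d=q\log2$. There is a finite family of distributions, satisfying Assumption 3.1 with $\delta_c\equiv M_c/2$, that has the following properties.

(a) At $u=M_y/(4M_c)$, every member satisfies

$$
m_u(y)\le\min\Big\{\bar m,\ \frac{32y}{M_y}\sqrt{\frac{\bar m}a}\Big\}+\frac{4y}{M_y}.
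$$

For every estimator $\tilde f$, some member satisfies

$$
E\operatorname{Reg}_u(\tilde f)\ge M_y\sqrt{a\bar m}/50.\tag{6}
$$

(b) At every $u\le M_y/(16M_c)$, the lower bound (6) holds for every estimator that returns a Gibbs rule or a majority vote rule over $\mathcal F_\Theta$. In contrast, under every member, with probability at least $1-\epsilon$,

$$
\operatorname{Reg}_u(\hat f_u)\le40M_u\sqrt\alpha-\bar mM_y/512 .
$$

By (4), part (a) matches Theorem 4.2(b) up to a constant for every $\bar m$, at fixed confidence. With $\bar m=a^{1/3}$ we get $m_u(y)\le8\sqrt{y/M_y}$, so the exponent $2/3$ is optimal under a square-root bound on the marginal mass. All rules in $\mathcal G$ have the same cost in this example. The cost spread must therefore be measured in a class larger than the benchmark.

Part (b) shows that no choice of prior or temperature lets the original rules beat the root-$n$ rate on this interval of penalties.

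## 5 Conclusion

Randomizing over recursive majority votes multiplies the variance term of the budgeted oracle inequality by the mass of a marginal group. For costs bounded away from zero, that mass is governed by the curvature of a function of one variable. This yields faster rates at fixed budgets and penalties for misspecified classes, with no loss in the worst-case rate.

The results are statistical. We give no efficient algorithm for maximizing over the hull, and we have not optimized the constants or the logarithms in the fast VC rates. Whether the exponent $4/7$ can be improved for these rules is left open, as is the extension to estimated propensities.

## Appendix A: Proofs

### A.1 Preliminaries and Adaptations From Earlier Literature

The following lemma is of a standard type. Case (KL) follows Catoni (2007). Case (VC) uses an offset symmetrization, as in Liang, Rakhlin and Sridharan (2015). Suprema over $\Theta_j$ are universally measurable under Assumption 3.2. In both cases $d_0=d+\log 4$.

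**Lemma A.1.** Fix $j$ and $\epsilon'\in(0,1)$. Let $A_{\theta\theta'}(Z)$, for $\theta,\theta'\in\Theta_j$, be a measurable function of $(Z,f_\theta(X),f_{\theta'}(X))$ with $|A|\le1/5$. Put

$$
T_{\theta\theta'}=n(E_n-E)A_{\theta\theta'}-4nEA_{\theta\theta'}^2 .
$$

With probability at least $1-\epsilon'$, all allowed $\rho,\rho'$ satisfy

$$
\iint T\,d\rho\,d\rho'\le2\cdot3^jd_0+\log(1/\epsilon').
$$

**Proof.** In case (KL), the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $Ee^{T_{\theta\theta'}}\le1$. By Markov's inequality, $\iint e^Td\pi_jd\pi_j\le1/\epsilon'$ with probability at least $1-\epsilon'$. The Donsker–Varadhan inequality bounds $\iint T\,d\rho\,d\rho'$ by

$$
D_{\rm KL}(\rho,\pi_j)+D_{\rm KL}(\rho',\pi_j)+\log\iint e^Td\pi_jd\pi_j ,
$$

which proves the claim.

In case (VC), put $H=A+2A^2$. Then $H^2\le2A^2$, so $H-H^2\ge A$ and $H+H^2\le A+4A^2$. Let $H_i'$ denote the values on an independent copy of the sample. Jensen's inequality gives

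$$
E\sup e^{T}\le E\sup\exp\sum_i\{H_i-H_i'-H_i^2-H_i'^2\}.
$$

Swapping each observation with its copy at random multiplies $H_i-H_i'$ by independent signs and leaves the expectation unchanged.

By Sauer's lemma, the rules in $\Theta_0$ produce at most $4(2n+1)^v=e^{d_0}$ patterns on the $2n$ points. Pairs in $\Theta_j$ therefore produce at most $e^{2\cdot3^jd_0}$ patterns. For each pattern the expectation over signs is at most one, because $\cosh(H_i-H_i')\le e^{H_i^2+H_i'^2}$. Hence $E\sup e^T\le e^{2\cdot3^jd_0}$, and Markov's inequality applies. ∎

### A.2 Proofs for Section 3

**Proof of Lemma 3.1.** The class $\mathcal G_0$ contains $\mathcal G$ and both constants, and is closed under $h\mapsto1-h$. The product of three allowed measures on $\Theta_j$ is allowed on $\Theta_{j+1}$. Since $\operatorname{maj}$ is multilinear, it maps $\mathcal G_j^3$ into $\mathcal G_{j+1}$. The identity $\operatorname{maj}(f,0,1)=f$ gives the inclusions by induction. The constant representation $f_j=f$ gives $\mathcal G_0\subseteq\mathcal M$.

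Now define

$$
f^+=p_0g+\sum_{j\ge0}p_{j+1}\operatorname{maj}(f_j,f_j',1-h),\qquad f^-=p_0g+\sum_{j\ge0}p_{j+1}\operatorname{maj}(f_j,f_j',h).
$$

Both belong to $\mathcal M$. The two majorities at index $j$ have sum $f_j+f_j'$ and difference $(1-2h)(f_j+f_j'-2f_jf_j')$. Since $p_0=3/4$ and $p_{j+1}=p_j/4$, (3) follows. ∎

**Proof of Lemma 3.2.** Let $f-f'=(1-2h)\varphi$ as in Definition 3.3. The function $|\delta_c|-(1-2h)\delta_c$ is nonnegative, and its mean is $2\{K(h)-E\min(\delta_c,0)\}$. Therefore

$$
\gamma\{E\varphi-P(|\delta_c|<\gamma)\}\le E[|\delta_c|\varphi]\le K(f)-K(f')+2\{K(h)-E\min(\delta_c,0)\}.
$$

Taking the supremum over pairs and then the infimum over $h$ gives the first bound.

For $y$-optimal $f,f'$ we have

$$
V(u-t)\ge V(u)-y+tK(f),\qquad V(u+t)\ge V(u)-y-tK(f').
$$

Adding these gives the second bound. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 4.1.** *Part (a).* For each $j$, apply Lemma A.1 with $\epsilon'=2^{-j-1}\epsilon/5$ to the five families

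$$
\pm\tfrac{\kappa s}{2}\,\xi_y(f_\theta-f_{\theta'}),\qquad \pm\tfrac{\kappa s}{2}\,\xi_c(f_\theta-f_{\theta'}),\qquad-\tfrac18|f_\theta-f_{\theta'}| .
$$

All are bounded by $1/8$ in absolute value. Let $\mathcal E_s$ be the intersection of the resulting events.

Let $\rho_j,\rho_j'$ represent $f_j,f_j'$, so that

$$
\iint|f_\theta-f_{\theta'}|\,d\rho_j\,d\rho_j'=f_j+f_j'-2f_jf_j' .
$$

Average the inequalities of Lemma A.1 with weights $p_j$. The right sides average to

$$
6d_0+\tfrac43\log2+\log(5/\epsilon)\le\kappa n\alpha/2 .
$$

By (2), the first four families give, for each score,

$$
|(E_n-E)[\xi(f-f')]|\le\alpha/s+sE\Gamma_{f,f'} .
$$

Multiplying by $M_y$ and $uM_c$ and adding proves the first claim. The fifth family gives

$$
\tfrac n{16}\,(E\Gamma_{f,f'}-2E_n\Gamma_{f,f'})\le\kappa n\alpha/2,
$$

which implies the second.

*Part (b).* Fix $g\in\mathcal G$. Write

$$
\hat G=\hat V_u(0)-L_{n,u}(g)\ge0,\qquad \hat R=\hat V_u(0)-L_{n,u}(\hat f_u)\le M_u\alpha,\qquad \Gamma=\Gamma_{\hat f_u,g}.
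$$

Apply Lemma 3.1 with $f=\hat f_u$, $f'=g$ and $h=0$. Using $f^+$ as a candidate in $\hat V_u(t)$ and $f^-$ in $\hat V_u(-t)$ gives

$$
\tfrac t4E_n\Gamma\le\hat\omega_u(t)+\tfrac74\hat G+\tfrac14\hat R .
$$

By part (a),

$$
\begin{aligned}
L_u(g)-L_u(\hat f_u)&\le\hat R-\hat G+\frac{16M_u^2\alpha}t+\frac t8E_n\Gamma+\frac{t\alpha}4\\
&\le\frac98M_u\alpha+\frac{16M_u^2\alpha}t+\frac{t\alpha}4+\frac{\hat\omega_u(t)}2 .
\end{aligned}
$$

Since $t\le M_u$, the claim follows. ∎

The next lemma is the main step for Theorem 4.2.

**Lemma A.2.** Let $r\ge M\alpha$ and $s=M\alpha/(32r)$. The following holds on $\mathcal E_s$ for every $u\ge0$ with $M_u\le M$. Suppose $f\in\mathcal M$ satisfies $L_{n,u}(f)\ge\sup_{\mathcal M}L_{n,u}-M\alpha$, and

$$
M^2\alpha\,m_u(y)\le ry\qquad\text{for all }y\ge\max\{r,\Delta_u(f)\}.
$$

Then $L_u(g)-L_u(f)\le40r-\Delta_u(g)/2$ for all $g\in\mathcal G$.

**Proof.** Write $R=\Delta_u(f)$, $G=\Delta_u(g)$ and $y=R+2G+r$. Choose an $r$-optimal $f'\in\mathcal M$. Theorem 4.1(a) gives

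$$
R\le r+M\alpha+\frac{M\alpha}s+Ms\,E\Gamma_{f,f'}\le34r+\frac{M^2\alpha}{32r}E\Gamma_{f,f'}.\tag{7}
$$

For any $h\in\mathcal G_0$, take $f^\pm$ from Lemma 3.1. The first identity in (3) gives

$$
\Delta_u(f^+)+\Delta_u(f^-)\le\tfrac32G+\tfrac14(R+r)\le y .
$$

Both terms on the left are nonnegative, so both rules are $y$-optimal. The second identity in (3) then shows that $\varphi=\Gamma_{f,f'}/4$ is a candidate in Definition 3.3 for every $h$. Hence $E\Gamma_{f,f'}\le4m_u(y)$.

Inserting this in (7) gives

$$
R\le34r+\tfrac18(R+2G+r),\qquad\text{that is,}\qquad R\le39r+\tfrac27G .
$$

Finally, $L_u(g)-L_u(f)=R-G\le39r-\tfrac57G$. ∎

**Proof of Theorem 4.2.** Part (b) is Lemma A.2 with $M=M_u$. For part (a), put $M=M_U$ and $s=M\alpha/(32r)$.

*Step 1: cost estimates.* Condition on the first sample. For a fixed rule $f$, the centered variable $\xi_cf-E[\xi_cf]$ is bounded by $1/\kappa$ and has variance at most $1/(2\kappa)$. Its moment generating function is therefore at most $e^{t^2/(2\kappa)}$ for $|t|\le\kappa$. Since $z\le M_c$, taking $t=\pm\kappa z/M_c$ gives

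$$
P(|K_n'(f)-K(f)|>z)\le2e^{-n\kappa z^2/(2M_c^2)}=\frac{\epsilon}{n+1}.
$$

So with probability at least $1-\epsilon$, the error is at most $z$ for all $\hat f_{u_k}$ and their mixtures. With known costs this step is unnecessary. We work on the intersection of this event, $\mathcal E_s$ and the event in (5).

*Step 2: feasibility.* Let $g_0\in\mathcal G$ cost at most $B-\sigma$. Welfare differences are at most $M_y$, so (5) at $u=U$ gives

$$
K(\hat f_U)\le K(g_0)+\frac{M_y+40M\sqrt\alpha}U\le B-\frac\sigma2+60M_c\sqrt\alpha\le B-2z .
$$

Thus $\hat k$ exists. Put $\hat u=u_{\hat k}$. Let $\hat b=B$ if $\hat k=0$, and $\hat b=K(\hat f^B)$ otherwise. In both cases

$$
\hat b\in[B-2z,B],\qquad K(\hat f^B)\le\hat b,\qquad \hat u\,\{\hat b-K(\hat f^B)\}=0.\tag{8}
$$

*Step 3: welfare.* Empirical costs of any two rules differ by at most $M_c/(2\kappa)$. Hence $\hat f^B$ maximizes $L_{n,\hat u}$ over $\mathcal M$ to within

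$$
\frac Mn+\frac{UM_c}{2\kappa n}\le M\alpha .
$$

If $W(\hat f^B)\ge F(\hat b)$, the first welfare inequality is immediate. Otherwise (8) gives

$$
F(\hat b)-\hat u\hat b\ge V(\hat u)-\Delta_{\hat u}(\hat f^B).
$$

Consequently $m_{\hat u}(y)\le m^B(y)$ for all $y\ge\Delta_{\hat u}(\hat f^B)$, and Lemma A.2 applies. For $g\in\mathcal G$ with $K(g)\le\hat b$, it gives

$$
W(g)-W(\hat f^B)\le40r+\hat u\{K(g)-K(\hat f^B)\}\le40r .
$$

Lastly, $F$ is concave because $\mathcal G$ is convex. Its average slope on $[\hat b,B]$ is at most its average slope on $[B-\sigma,B]$, which is at most $M_y/\sigma$. Hence $F(B)-F(\hat b)\le2zM_y/\sigma=Uz$. ∎

**Proof of Theorem 4.3.** *Part (a).* For either score $\xi$ and independent random signs $\varepsilon_i$, let

$$
\mathcal R_j=E\sup_{\theta\in\Theta_j}\frac1n\sum_i\varepsilon_i\xi_if_\theta(X_i).
$$

The entropy bound for VC classes with a square-integrable envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1) gives

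$$
\mathcal R_0\le C\sqrt{vE\xi^2/n}\le C\sqrt{v/(\kappa n)} .
$$

A majority of three bits is a 1-Lipschitz function of their sum. Applying 1-Lipschitz maps coordinatewise does not increase a Rademacher average (Ledoux and Talagrand, 1991, Chapter 4). Hence $\mathcal R_{j+1}\le3\mathcal R_j$. By symmetrization,

$$
E\sup_{f,f'\in\mathcal M}(E_n-E)[\xi(f-f')]\le4\sum_jp_j\mathcal R_j\le12\mathcal R_0 .
$$

For every $u$, $\operatorname{Reg}_u(\hat f_u)/M_u$ is at most $1/n$ plus the sum of these suprema over the two scores. This proves (a).

For (b) and (c), Lemma 3.2 gives $m_u\le\ell_u/\gamma$. The function $V$ is convex, and its slopes lie in an interval of length at most $M_c$. Its second derivative is therefore a measure $\mu$ of mass at most $M_c$, and

$$
\omega_u(t)=\int(t-|u-x|)_+\,d\mu(x)\le t\,\mu\big((u-t,u+t)\big).\tag{9}
$$

*Part (b)(i).* Take $u$ and $b$ as in the definition of $m^B(y)$. The function

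$$
\psi(x)=V(u)+ux-\bar F(x)
$$

is nonnegative and convex. The interval $J=\{\psi\le y\}$ contains the cost of every $y$-optimal rule. It also contains $b$, since $\bar F\ge F$.

Consider any subinterval of $J\cap[b-\eta,b+\eta]$ of length $l$. Curvature gives $0\le\psi(\text{midpoint})\le y-cl^2/4$, so $l\le2\sqrt{y/c}$. If $2\sqrt{y/c}<\eta$, this bounds the length of $J$ itself. Otherwise we use $\ell_u(y)\le M_c$. In both cases

$$
m^B(y)\le\frac2\gamma\max\Big\{1,\frac{M_c}\eta\Big\}\sqrt{\frac yc}.
$$

Now apply (4) with $\nu=1/2$.

*Part (b)(ii).* Let $r=A\alpha^{2/3}$ with $A\ge\max\{1,M_U\}$, and put $t=3M_U^2\alpha/(\gamma r)$. By Lemma 3.2, $\omega_u(t)\le y$ implies $M_U^2\alpha\,m_u(y)\le ry$. Define

$$
\psi_u(b)=V(u)+ub-F(b)\ge0 .
$$

If $r$ is not critical at $B$, there must be $u\in[0,U]$ and $b\in[B-2z,B]$ with

$$
\max\{r,\psi_u(b)\}<\omega_u(t).\tag{10}
$$

Divide the penalties into cells $[it,(i+1)t)$, and put $e_i=t\,\mu\big(((i-1)t,(i+2)t)\big)$. By (9), $\omega_u(t)\le e_i$ on cell $i$. Also $\sum_ie_i\le3tM_c$.

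Suppose $(u,b)$ and $(u',b')$ both satisfy (10), with $u,u'$ in cell $i$ and $b,b'\in I$. Then $e_i>r$. With $\bar b=(b+b')/2$, curvature of $F$ gives

$$
0\le\psi_u(\bar b)+\psi_{u'}(\bar b)\le2e_i+\frac t2|b-b'|-\frac c2(b-b')^2 .
$$

Thus $|b-b'|\le t/c+2\sqrt{e_i/c}$. The budgets at which $r$ is not critical are therefore covered by intervals of total length at most

$$
\sum_{i:\,e_i>r}\Big(2z+\frac tc+2\sqrt{\frac{e_i}c}\Big)\le\frac{3tM_c}r\Big(2z+\frac tc+2\sqrt{\frac rc}\Big).
$$

In case (VC) we have $z\le M_c\sqrt\alpha$, and $\alpha\le1$ by the condition on $\sigma$. So the right side is at most $C'A^{-3/2}$, with $C'$ depending only on the stated constants. Take $A$ to be a large multiple of $\eta^{-2/3}$.

*Part (c).* The Hardy–Littlewood maximal inequality states that

$$
\Big|\Big\{u:\ \sup_{t>0}\frac{\mu((u-t,u+t))}{2t}>x\Big\}\Big|\le\frac{3\mu(\mathbb R)}x .
$$

Take $x=3M_c/\eta$. In case (VC) the measure $\mu$ does not depend on $n$, so neither does this set. Outside it, (9) gives $\omega_u(t)\le6M_ct^2/\eta$ for all $t$. Minimizing over $t$ in Lemma 3.2 gives

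$$
\ell_u(y)\le7\sqrt{M_cy/\eta}.
$$

The claim follows from (4) and Theorem 4.2(b).

If instead $\delta_c(X)$ has a bounded density and $\Lambda=0$, minimizing over $\gamma$ in Lemma 3.2 gives $m_u(y)=O(y^{1/4})$. Then (4) gives the exponent $4/7$.

*Part (d).* Let $V_j=\sup_{\mathcal G_j}L_u$, so that $V(u)=\sum_jp_jV_j$. Every finite Boolean combination of rules in $\mathcal F_\Theta$ lies in some $\mathcal G_j$. Such combinations approximate, in $L^1$, every set in the generated $\sigma$-field. Hence $V_j\uparrow E[\bar\delta_u]_+$.

If $\sup_{\mathcal G}L_u<V(u)$, Theorem 4.2(b) with $r=M_u\sqrt\alpha$ shows that the regret is negative with probability tending to one.

Otherwise all $V_j$ are equal, so $V(u)=E[\bar\delta_u]_+$ and

$$
\Delta_u(f)=E\big[|\bar\delta_u|\,|f-1\{\bar\delta_u>0\}|\big].
$$

Taking $h=0$ gives $m_u(y)\le P(|\bar\delta_u|\le t)+2y/t$ for every $t>0$. With $t=y^{1/(1+\beta)}$, apply (4) with $\nu=\beta/(1+\beta)$. ∎

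**Proof of Theorem 4.4.** Let $\mathbf e_1,\dots,\mathbf e_q$ be the coordinate vectors. Give each of $\pm\mathbf e_j$ probability $\bar m/(2q)$, and put the remaining mass at the origin. Set

$$
e(x)=\kappa,\qquad Y_0=C_0=0,\qquad C_1=M_c/2,\qquad Y_1\in\{\pm M_y/2\}.
$$

Put $\zeta=\frac1{16}\sqrt{a/\bar m}\le\frac1{16}$. For $\tau\in\{\pm1\}^q$, specify

$$
\delta_y(0)=-M_y/2,\qquad\delta_y(\pm\mathbf e_j)=M_y\big(\tfrac18\pm\tau_j\zeta\big).
$$

Conditioning the prior on the orthant of $\tau$ gives divergence $q\log2$, so $f_\tau\in\mathcal G$.

Flipping $\tau_j$ affects only treated units at $\pm\mathbf e_j$. It moves a Bernoulli parameter in $[9/16,11/16]$ by $2\zeta$. The divergence between the two sample laws is at most

$$
n\cdot\frac{\kappa\bar m}q\cdot19\zeta^2<\frac18 .
$$

By Pinsker's inequality, their total variation distance is at most $1/4$.

For an estimator $\tilde f$, let

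$$
S_j(\tau)=1-\tilde f(\tau_j\mathbf e_j)+\tilde f(-\tau_j\mathbf e_j)\in[0,2].
$$

Its two values under a flip of $\tau_j$ sum to $2$. So the average of $E_\tau S_j(\tau)$ over $\tau$ is at least $3/4$. Consequently, whenever

$$
\operatorname{Reg}_u(\tilde f)\ge\frac{\bar m\zeta M_y}{2q}\sum_jS_j(\tau),\tag{11}
$$

the average expected regret is at least $\frac38\bar m\zeta M_y\ge M_y\sqrt{a\bar m}/50$.

*Part (a).* At $u=M_y/(4M_c)$, the net benefit $\delta_y-u\delta_c$ equals $\pm\tau_j\zeta M_y$ at $\pm\mathbf e_j$ and $-5M_y/8$ at the origin. Thus $f_\tau$ is optimal among all rules, and (11) holds for every estimator.

Any two $y$-optimal rules satisfy $E[|\delta_y-u\delta_c|\,|f-f'|]\le2y$. Splitting this expectation between the origin and the other points gives the bound on $m_u$.

*Part (b).* For $u\le M_y/(16M_c)$, the net benefit is at least $M_y/32$ at every $\pm\mathbf e_j$. Every Gibbs or majority vote rule over $\mathcal F_\Theta$ satisfies

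$$
\tilde f(0)=0,\qquad \tilde f(\mathbf e_j)+\tilde f(-\mathbf e_j)\le1 .
$$

Its loss relative to $f_\tau$ on pair $j$ is therefore at least

$$
\frac{\bar m}{2q}\cdot2\zeta M_y\,\{1-\tilde f(\tau_j\mathbf e_j)\}\ \ge\ \frac{\bar m\zeta M_y}{2q}\,S_j(\tau).
$$

This proves (11), and shows that $f_\tau$ is the best rule in $\mathcal G$.

The rule $\frac34f_\tau+\frac14\operatorname{maj}(f_\tau,f_{-\tau},1)$ belongs to $\mathcal M$. Hence

$$
\Delta_u(f_\tau)\ge\frac14\cdot\frac{\bar m}2\cdot\frac{M_y}{32}=\frac{\bar mM_y}{256}.
$$

Theorem 4.2(b) with $r=M_u\sqrt\alpha$ completes the proof when $\alpha\le1$. For $\alpha>1$ the bound is trivial. ∎
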